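\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\variant}[2]{\par\medskip\noindent$V#1$\quad\textit{#2}\par\medskip}

\title{Minimal extrapolation and Rudin's $\Lambda(p)$ problem for $p\le 1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every $q\in(0,1]$ we construct a set of positive integers which is a $\Lambda(p)$ set exactly when $p<q$. Rudin's classes $\Lambda(p)$, $0<p\le1$, are therefore all distinct. We deduce that there are sets of frequencies in $\Z_N$ from which $\ell^p$ minimization reconstructs all signals carried by a small fixed proportion of the points when $p<q$, and does not when $q\le p\le 1$.
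\end{abstract}

\subsection*{Introduction, the two theorems and programme}

A signal $x$ on $\Z_N$ with small support can often be rebuilt from the values of $\hat x$ on a set $\Omega$ of frequencies: among the signals which agree with the data, one takes the smallest. Fix $0<p\le1$ and measure size in $\ell^p$. Success means that

\medskip
\noindent$(i)_p$ \textit{$x$ is the only minimizer of $\sum|y(t)|^p$ under the constraint $\hat y|_\Omega=\hat x|_\Omega$.}
\medskip

For $p=1$ this is the procedure of Cand\`es, Romberg and Tao \cite{CRT}, which Kahane \cite{K} studies as minimal extrapolation in the Wiener algebra. For $p<1$ it is the nonconvex variant considered in \cite{GN,Ch}. As observed in \cite{GN}, $(i)_p$ holds for all signals carried by $s$ points if and only if

\medskip
\noindent$(ii)_p$ \textit{$\sum_S|z|^p<\sum_{\Z_N\setminus S}|z|^p$ whenever $z\ne0$, $\hat z|_\Omega=0$ and $|S|\le s$.}
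\medskip

\noindent Sufficiency comes from $|a+b|^p\le|a|^p+|b|^p$. For necessity, compare $z1_S$ with $-z1_{\Z_N\setminus S}$.

Kahane asks how to choose $\Omega$ so as to reconstruct all the signals carried by $s$ points; see \cite{BIK} for recent results on random choices. We consider the extreme case, where $s$ is proportional to $N$, and ask whether the answer depends on $p$. Condition $(ii)_p$ then says that a polynomial made of missing frequencies cannot concentrate on a set of small measure, and this leads to a classical notion. Following Rudin \cite{R}, a set $E\subset\Z$ is called a $\Lambda(p)$ set if there is a constant $K$ such that

\medskip
\noindent$(iii)_p$ \textit{$\|f\|_{L^p(\T)}\le K\|f\|_{L^{p/2}(\T)}$ for all trigonometric polynomials $f$ with spectrum in $E$.}
\medskip

The condition gets stronger as $p$ grows, and the $\Lambda(p)$ problem is to decide whether it gets strictly stronger. Rudin found $\Lambda(p)$ sets which are $\Lambda(p')$ for no $p'>p$ when $p=4,6,8,\dots$, and Bourgain \cite{B} did so for every $p>2$. Below $2$ the picture is different: by Bachelis and Ebenstein \cite{BE} and Hare \cite{H}, a $\Lambda(p)$ set with $0<p<2$ is $\Lambda(p+\varepsilon)$ for some $\varepsilon>0$. Their theorem leaves open the possibility that these classes coincide. We refer to \cite{B2} for a survey. We know of no published example which separates two of the classes $\Lambda(p)$, $p\le1$.

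\begin{theorem}
For every $q\in(0,1]$ there is a set $E$ of positive integers which is a $\Lambda(p)$ set if and only if $p<q$.
\end{theorem}

With Hare's theorem this settles the problem in the range $p\le1$. The possible sets $\{p\in(0,1]: E\text{ is }\Lambda(p)\}$ are exactly $\emptyset$, $(0,1]$, and the intervals $(0,q)$ with $0<q\le1$.

\begin{theorem}
Let $q$ and $E$ be as in Theorem 1, and let $\Omega_N$ be the complement of $E\cap[1,N/4]$ in $\Z_N$. Let $s_p(N)$ be the largest $s\le N$ such that $(i)_p$ holds, with $\Omega=\Omega_N$, for all signals carried by $s$ points. Then
$$
\liminf_{N\to\infty}\frac{s_p(N)}N>0\quad(0<p<q),\qquad
\lim_{N\to\infty}\frac{s_p(N)}N=0\quad(q\le p\le1).
$$
\end{theorem}

For $q=1$, every one of the nonconvex procedures handles a positive proportion of the points, while minimal extrapolation in the Wiener algebra, with the same data, handles only $o(N)$. Our sets are not explicit, we give no estimate of their size, and we do not treat critical exponents in $(1,2]$.

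Here is the idea. We take polynomials $F(x,y)$ in two groups of variables and study $\sigma(x)=\|F(x,\cdot)\|_1$. If the spectrum in $y$ were a $\Lambda(2)$ set, $\sigma^2$ would be comparable to a sum of squares of polynomials in $x$, and nothing would be gained. We use instead a spectrum which is $\Lambda(1)$ and far from $\Lambda(2)$. On it, a multiplier of modulus one can change the $L^1$ norm by a large but controlled factor. We tie the frequencies in $x$ to those in $y$, so that translations of $x$ act as such multipliers. This limits the speed at which $\sigma$ can decrease along a Cayley graph, and the limit is attained. The critical exponent results from the competition between this speed and the expansion of the graph, and we are free to adjust both.

Variant $V1$ provides the spectrum in $y$. We shall not know its exponent $\alpha$, and we only need $1<\alpha<2$. Variant $V2$ places a copy of $\ell^\alpha$ in it, compatibly with convolutions. Variant $V3$ is the main construction, with $x$ in a finite group. Variant $V4$ replaces that group by a torus. Variant $V5$ assembles the finite examples and gives Theorem~1. Theorem~2 comes last.

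Several ideas are borrowed. The subgroups are chosen by the Gilbert--Varshamov argument. The improved Poincar\'e inequality for functions invariant under a code was used by Khot and Naor \cite{KN}. That $\ell^\alpha$ appears at the critical exponent of a subspace of $L^1$ is Rosenthal's idea \cite{Ro}, and the weights $i^{-1/\alpha}$ are those of Pisier \cite{P}. The random Cayley graphs are those of Alon and Roichman \cite{AR}. The passage from many variables to one goes back to Meyer \cite{M}. What we need of these ideas is proved below.

\subsection*{Notation and three tools}

We write $\T=\mathbb R/\Z$ and $e(t)=\exp(2\pi it)$. Integrals over compact groups are normalized, and sums are not. For a set $\Lambda$ of characters, $\Pp_\Lambda$ is the space of polynomials with spectrum in $\Lambda$, and $K_p(\Lambda)$ is the best constant in $\|f\|_p\le K\|f\|_{p/2}$ on $\Pp_\Lambda$.

\medskip
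\noindent\textit{Comparison of norms.} By H\"older's inequality, a bound on $K_p(\Lambda)$ is equivalent to a bound on $\|f\|_p/\|f\|_{p'}$ for any one $p'<p$, and it implies a bound on $K_{p'}(\Lambda)$. By the Paley--Zygmund inequality it also gives $c>0$ such that
$$
\operatorname{meas}\{|f|>c\|f\|_p\}\ge c\qquad(f\in\Pp_\Lambda,\ f\neq0).\leqno(1)
$$
In the other direction, suppose that $f\in\Pp_\Lambda$ is not $0$, and that all but a fraction $\varepsilon$ of $\int|f|^p$ comes from a set of measure at most $\varepsilon$. The Cauchy--Schwarz inequality gives
$$
\int|f|^{p/2}\le2\sqrt\varepsilon\,\Big(\int|f|^p\Big)^{1/2},\qquad\text{hence}\quad K_p(\Lambda)\ge(4\varepsilon)^{-1/p}.\leqno(2)
$$

\noindent\textit{Choice of a cyclic group.} Let $\mathcal N=\{n\in\Z^k:\sum|n_j|^a\le b\}$ with $a,b>0$, and let $P>|\mathcal N|$ be a prime. There is $u\in\Z^k$ such that
$$
n\cdot u\not\equiv0\pmod P\qquad\text{for all }n\in\mathcal N\setminus\{0\}.\leqno(3)
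$$
Indeed the coordinates of such an $n$ are smaller than $P$ in absolute value, so a random $u$ fails for this $n$ with probability $1/P$.

\medskip
\noindent\textit{Sampling.} Let $f$ be a trigonometric polynomial on $\T$ of degree at most $L/4$, with $L$ an integer, and let $0<p_1\le p\le1$. With constants depending only on $p_1$,
$$
\frac1L\sum_{l\bmod L}|f(l/L)|^p\asymp\int|f|^p,\qquad
\int|f(t+h)-f(t)|^p\,dt\le C(L|h|)^p\int|f|^p.\leqno(4)
$$
These are classical inequalities of Plancherel--P\'olya and Bernstein type. To prove them, take a smooth $\psi$ supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac14,\frac14]$, and put $\Phi(t)=L^{-1}\sum\psi(n/L)e(nt)$. For every $\theta$,
$$
f(t)=\sum_{l\bmod L}f(\theta+l/L)\,\Phi(t-\theta-l/L),
$$
and $|\Phi(t)|+L^{-1}|\Phi'(t)|\le C(1+L\operatorname{dist}(t,\Z))^{-2/p_1}$. By subadditivity of the $p$-th power, the sums of $|f|^p$ over any two translates of the grid are comparable. This is the first assertion. The second follows from it and from $\int|\Phi(t+h)-\Phi(t)|^p\,dt\le C(L|h|)^p/L$.

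\subsection*{A part of the cube, variant $V1$}

We look for a subset of $\{0,1\}^r\subset\Z^r$, with $r$ large, which is $\Lambda(1)$ and far from $\Lambda(2)$. Let $Z=\{0,\frac12\}^r\subset\T^r$, and let $\Mm f(x)$ be the mean of $f$ on $x+Z$.

We first choose two finite subgroups of $\T^r$. There are at most $e^{0.2712r}$ binary words of length $r$ and weight at most $r/13$, since
$$
\tfrac1{13}\log13+\tfrac{12}{13}\log\tfrac{13}{12}<0.2712 .
$$
Taking random generators, we find a subgroup $\Gamma_1\subset Z$ of order at most $2e^{0.2712r}$ such that every $n\in\Gamma_1^\perp\setminus2\Z^r$ has more than $r/13$ odd coordinates.

The number of $n\in\Z^r$ with $\sum n_j^2\le r/256$ is at most
$$
\Big(512^{1/256}\sum_{j\in\Z}512^{-j^2}\Big)^r<e^{0.0283r}.
$$
By (3) there is a cyclic group $\Gamma_2$, generated by a point $u/P$, of odd order at most $2e^{0.0283r}$, such that every nonzero $n\in\Gamma_2^\perp\cap2\Z^r$ has $\sum n_j^2>r/64$. Put $\Gamma=\Gamma_1+\Gamma_2$, so that $|\Gamma|\le4e^{0.3r}$.

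Let $f$ have its spectrum in the intersection of $\{0,1\}^r$ with a coset of $\Gamma^\perp$. Then $|f|$ is invariant under $\Gamma$. As a function of one variable $\theta=2\pi x_j$, it is a multiple of a translate of $\sqrt{1+c\cos\theta}$, with $0\le c\le1$. Let $p>1$ be close to $1$. We compare $\|f\|_p$ with $\|f\|_1$ in two steps.

\medskip
\noindent\textit{First step.} Let $v=|f|^{p/2}$. Consider the function $(1+c\cos\theta)^{p/4}$ and its part with odd frequencies,
$$
\tfrac12\big((1+c\cos\theta)^{p/4}-(1-c\cos\theta)^{p/4}\big).
$$
The modulus of this part increases with $c$, while $\int(1+c\cos\theta)^{p/2}$ decreases, by concavity. So the share of the odd frequencies in the squared $L^2$ norm is largest at $c=1$, where it equals
$$
\varphi(p)=\frac12\Big(1-\frac{\int|1+e(t)|^{p/2}\,dt}{\int|1+e(t)|^{p}\,dt}\Big).
$$
For $p=1$ these Euler integrals are $1.0787\ldots$ and $4/\pi$. Thus $\varphi(1)<0.0765<1/13$, and $13\varphi(p)<1$ for $p$ near $1$. Summing over the $r$ variables and using $\Gamma_1$, we obtain
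$$
\frac r{13}\sum_{n\notin2\Z^r}|\hat v(n)|^2\le\sum_j\ \sum_{n_j\text{ odd}}|\hat v(n)|^2\le r\varphi(p)\|v\|_2^2 .
$$
Hence $(1-13\varphi(p))\|v\|_2^2\le\|\Mm v\|_2^2$. Put $w=\Mm|f|$. Since $\Mm v\le w^{p/2}$,
$$
\|f\|_p\le C\|w\|_p.\leqno(5)
$$

\noindent\textit{Second step.} In each variable, $w$ is a nonnegative combination of translates of the functions
$$
m_c(\theta)=\tfrac12\big(\sqrt{1+c\cos\theta}+\sqrt{1-c\cos\theta}\big)=\cos\omega,
$$
where $\sin2\omega=c\cos\theta$ and $|\omega|\le\pi/4$. We have $|d\omega/d\theta|\le\frac12$. Moreover $|\omega|$ increases with $c$, and $\omega$ is uniformly distributed when $c=1$. Therefore
$$
\frac{\int m_c'^2/m_c}{\int m_c}\le\frac14\,\frac{\int_0^{\pi/4}\sin^2\omega/\cos\omega\,d\omega}{\int_0^{\pi/4}\cos\omega\,d\omega}
=\frac{\sqrt2\log(1+\sqrt2)-1}4<0.062 .
$$
As $(a,b)\mapsto a^2/b$ is subadditive, the same bound holds for $w$. Also $\max w\le\sqrt2\min w$ on each coordinate circle. So $v=w^{p/2}$ satisfies
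$$
\sum_nn_j^2|\hat v(n)|^2\le\frac{p^2}4\,2^{(p-1)/2}\cdot0.062\,\|v\|_2^2\le\frac{0.999}{64}\|v\|_2^2
$$
for $p$ near $1$. This $v$ is invariant under $Z$ and $\Gamma_2$. Summing over $j$ gives $\int v^2-(\int v)^2\le0.999\int v^2$. Hence $\|w\|_p\le C\|w\|_{p/2}\le C\|f\|_1$, and with (5) we get $\|f\|_p\le C\|f\|_1$.

\medskip
It remains to choose the coset. Let $g=\prod_j(1+e(x_j))/\sqrt2$. Under the probability $|g|^2dx$, $\log|g|^2$ is a sum of $r$ independent variables with mean $1-\log2>0.306$. By Chernoff's inequality, the set $\{|g|^2\ge e^{0.303r}\}$ carries all but $e^{-cr}$ of this probability, and its Haar measure is at most $e^{-0.303r}$. The union $B$ of its translates by $\Gamma$ has measure at most $4e^{-0.003r}$.

Decompose $g=\sum g_\chi$ according to the cosets of $\Gamma^\perp$. Since $B$ is invariant under $\Gamma$, the $g_\chi$ remain orthogonal on its complement. One of them is therefore nonzero and has all but a fraction $e^{-cr}$ of $\int|g_\chi|^2$ on $B$. Applying (2) with $p=2$, we arrive at the first statement.

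\variant{1}{There are $p_0>1$ and $c,C>0$ such that, for all large $r$, some set $Q_r\subset\{0,1\}^r$ satisfies $K_{p_0}(Q_r)\le C$ and carries the spectrum of a polynomial $g\ne0$ with $\|g\|_1\le e^{-cr}\|g\|_2$.}

In particular, for each $p\le1$ we have $\|f\|_p\asymp\|f\|_1$ on $\Pp_{Q_r}$, uniformly in $r$.

\subsection*{The exponent $\alpha$, variant $V2$}

For $1\le\rho\le2$ put
$$
\|f\|_{(\rho)}=\int(\Mm|f|^\rho)^{1/\rho},
$$
so that $\|f\|_1\le\|f\|_{(\rho)}\le\|f\|_\rho$. Let $\alpha$ be the supremum of the $\rho$ for which
$$
\|f\|_{(\rho)}\le C_\rho\|f\|_1\qquad\text{for all large $r$ and all }f\in\Pp_{Q_r}.\leqno(6)
$$
Then (6) holds for $1\le\rho<\alpha$, and $\alpha>1$ by $V1$. The points of $\{0,1\}^r$ define distinct characters of $Z$, so $\Mm|f|^2=\|f\|_2^2$ and $\|f\|_{(\rho)}\ge2^{-r(1/\rho-1/2)}\|f\|_2$. The polynomials $g$ of $V1$ thus violate (6) for $\rho$ near $2$. Hence
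$$
1<\alpha<2 .
$$

Let $g_y^*(t)$ be the largest $\tau$ such that $|g|\ge\tau$ on a proportion at least $t$ of $y+Z$. We have
$$
\|g\|_{(\rho)}\le\sum_{j\ge1}2^{-j/\rho}\int g_y^*(2^{-j})\,dy,
\qquad \int g_y^*(2^{-j})\,dy\le2^j\|g\|_1 .
$$
Fix $\eta>0$. Since (6) fails above $\alpha$, there are arbitrarily large integers $M$ for which some $r$ and some $g\in\Pp_{Q_r}$ satisfy
$$
\|g\|_1=1,\qquad\int g_y^*(1/M)\,dy\ge M^{1/\alpha-\eta}.\leqno(7)
$$

Fix an integer $\mu\ge1$. Let $k$ be the largest integer such that the group $H=\Z_2^{\mu k}$ has order at most $M/2$. On $\C^H$, norms and convolution refer to counting measure. Choose independently and uniformly a homomorphism $\iota:H\to Z$, a character $\chi$ of $H$, points $z_1,\dots,z_M\in Z$ and signs $\varepsilon_1,\dots,\varepsilon_M$. Define $J:\C^H\to\Pp_{Q_r}$ by
$$
Ja(y)=\sum_{h\in H}\sum_{i=1}^Ma(h)\,i^{-1/\alpha}\,\varepsilon_i\chi(h)\,g(y+z_i+\iota h).
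$$
With a convolution operator $Ua=\kappa*a$ on $H$ we associate the operator
$$
\widetilde Uf(y)=\sum_{h}\kappa(h)\chi(h)f(y+\iota h)\leqno(8)
$$
on $\T^r$. This correspondence respects products, and $JU=\widetilde UJ$.

Let $\|a\|_\alpha=1$. The signs $\varepsilon_i\chi(h)$ are orthonormal. So for scalars $c_{hi}$ and $1\le\rho\le2$,
$$
\max|c_{hi}|\le\E\Big|\sum c_{hi}\varepsilon_i\chi(h)\Big|,\qquad
\E\Big|\sum c_{hi}\varepsilon_i\chi(h)\Big|^\rho\le\sum|c_{hi}|^\rho .
$$
Take $\rho\in[\frac{1+\alpha}2,\alpha)$ with $1/\rho-1/\alpha\le\eta$. The second inequality, Minkowski's inequality and (6) give
$$
(\E\|Ja\|_1^\rho)^{1/\rho}\le\|a\|_\rho\Big(\sum_{i\le M}i^{-\rho/\alpha}\Big)^{1/\rho}\|g\|_{(\rho)}\le C_\eta M^{2\eta}.
$$

On the other hand, the number of pairs $(h,i)$ with $|a(h)|i^{-1/\alpha}\ge M^{-1/\alpha}$ is
$$
\sum_h\lfloor M|a(h)|^\alpha\rfloor\ge M-|H|\ge M/2 .
$$
The points $z_i+\iota h$ are uniform on $Z$ and pairwise independent. Fix $y$. By the second moment method, with probability at least $1/3$ one of these pairs has $|g(y+z_i+\iota h)|\ge g_y^*(1/M)$. The first inequality and (7) now give
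$$
\E\|Ja\|_1\ge\tfrac13M^{-\eta}.
$$
For $0<q\le1$, H\"older's inequality between the exponents $q$, $1$ and $\frac{1+\alpha}2$ yields $\E\|Ja\|_1^q\ge c_\eta M^{-C\eta}$, where $C$ depends only on $q$ and $\alpha$. Finally $M\le2^{\mu(k+1)+1}$, and $\eta$ was arbitrary. We have proved the following.

\variant{2}{Let $0<q\le1$, $\mu\ge1$ and $\varepsilon>0$. For infinitely many $k$ there are an integer $r$ and a random triple $(\iota,\chi,J)$, with $J:\C^H\to\Pp_{Q_r}$ linear and $H=\Z_2^{\mu k}$, such that $JU=\widetilde UJ$ for every convolution operator $U$, and
$$
e^{-\varepsilon k}\|a\|_\alpha^q\le\E\|Ja\|_1^q\le e^{\varepsilon k}\|a\|_\alpha^q\qquad(a\in\C^H).
$$}

\subsection*{Peaks and random Cayley graphs, variant $V3$}

From now on $q\in(0,1]$ is fixed. We also fix a prime $d\ge11$, to be specified in the next section, and put $\zeta=e(1/d)$.

\medskip
\noindent\textit{A peak.} Let $U_0$ be the convolution operator on $\Z_2$ which fixes $(1,1)$ and multiplies $(1,-1)$ by $\zeta$. Let $U=U_0^{\otimes m}$, acting on functions on $\Z_2^m$. Then $U^d$ is the identity. Put
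$$
\beta(m)=\min_{a\ne0}\ \max_{1\le l<d}\ \frac{\|U^la\|_\alpha}{\|a\|_\alpha}>0.\leqno(9)
$$
For $a_0=(1+\mathrm i,1-\mathrm i)$, with $\mathrm i^2=-1$, the coordinates of $U_0^la_0$ have squared moduli $2\mp2\sin(2\pi l/d)$. They are equal only when $d$ divides $l$. As $\alpha<2$, it follows that $\|U_0^la_0\|_\alpha<\|a_0\|_\alpha$ for $1\le l<d$. Taking $a=a_0^{\otimes m}$, we see that $\beta(m)\to0$.

The same number $\beta(m)$ will serve in the upper and in the lower estimates, so that we need not know its value.

\medskip
\noindent\textit{The parameters.} Let $q_i=qi/(i+1)$. For integers $m_i$ to be chosen, put
$$
\beta_i=\beta(m_i),\qquad n_i=\lceil\beta_i^{-q_i}\rceil,
$$
and let $a_i$ attain the minimum in (9). The probability on $\Z_d$ proportional to $l\mapsto\|U^la_i\|_\alpha^q$ has Shannon entropy $h_i=O(\beta_i^q\log(1/\beta_i))$. Since $q_i<q$, we can choose the $m_i$ so large that $\beta_i\to0$ and
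$$
\sum_{i\ge1}n_ih_i<1.\leqno(10)
$$

Fix $I\ge1$ and let $k$ be large. Take a set $\mathcal J$ of indices, of which $kn_i$ are said to be of type $i$, for $1\le i\le I$. Write $i(j)$ for the type of $j$, and put
$$
H=\prod_{j\in\mathcal J}H_j,\qquad H_j=\Z_2^{m_{i(j)}} .
$$
Thus $H=\Z_2^{\mu k}$ with $\mu$ independent of $k$. Let $U_j$ be the operator $U$ acting on the factor $H_j$. For $\ell\in\Z_d^{\mathcal J}$ put
$$
a_\ell=c\bigotimes_{j}U_j^{\ell_j}a_{i(j)},
$$
where $c$ is such that $\sum_\ell\|a_\ell\|_\alpha^q=1$.

The numbers $\|a_\ell\|_\alpha^q$ form a product probability. Under it, $-\log\|a_\ell\|_\alpha^q$ is a sum of $k$ independent copies of a bounded variable, whose mean is less than $1$ by (10). So the set $Y=\{\ell:\|a_\ell\|_\alpha^q\ge e^{-k}\}$ satisfies
$$
|Y|\le e^k,\qquad\sum_{\ell\notin Y}\|a_\ell\|_\alpha^q\le e^{-\delta k},\leqno(11)
$$
with $\delta>0$ independent of $k$.

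\medskip
\noindent\textit{The graphs.} Let $G=\Z_d^k$, and choose $\gamma_j\in G$, $j\in\mathcal J$, independently and uniformly. Put
$$
\pi(\ell)=\sum_j\ell_j\gamma_j,\qquad
T_iv(x)=\frac1{kn_i(d-1)}\sum_{i(j)=i}\ \sum_{l=1}^{d-1}v(x+l\gamma_j).
$$
The eigenvalue of $T_i$ at a nontrivial character is the mean of $kn_i$ independent centred variables with values in $[-1,1]$. By Hoeffding's inequality it exceeds
$$
\lambda_i=2\sqrt{(\log d)/n_i}
$$
with probability at most $d^{-2k}$. The probability that $\pi$ is not injective on $Y$ is at most $(e^2/d)^k$. For large $k$ we may therefore fix the $\gamma_j$ so that $\pi$ is injective on $Y$ and, for all real $v$ and $i\le I$,
$$
\int v\,T_iv\le\Big(\int v\Big)^2+\lambda_i\int v^2.\leqno(12)
$$

\noindent\textit{A concentrated function.} Put $S=\pi(Y)$ and $A(x)=\sum_{\pi(\ell)=x}a_\ell$. Then $A(x+\gamma_j)=U_jA(x)$. Since $q\le1$, the triangle inequality and (11) give
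$$
\sum_{x\notin S}\|A(x)\|_\alpha^q\le e^{-\delta k},\qquad
\sum_{x\in S}\|A(x)\|_\alpha^q\ge1-2e^{-\delta k}.
$$
Take a large $k$ given by $V2$ with $\varepsilon=\delta/4$, and put $F(x,\cdot)=JA(x)$. Comparing expectations, we find a value of $(\iota,\chi,J)$ for which $F\ne0$ and
$$
\sum_{x\notin S}\|F(x,\cdot)\|_1^q\le2e^{-\delta k/2}\sum_{x\in S}\|F(x,\cdot)\|_1^q.\leqno(13)
$$
We fix this value. By $V1$, the $L^1$ norms in (13) may be replaced by $L^q$ norms at the cost of a constant.

\medskip
\noindent\textit{The spectrum.} Let $u_j(\xi)$ be the Fourier multiplier of $\widetilde U_j$, and define
$$
\Lambda=\{(b,\xi)\in\widehat G\times Q_r:\ b(\gamma_j)=u_j(\xi)\text{ for all }j\in\mathcal J\}.
$$
A function $f$ on $G\times\T^r$ belongs to $\Pp_\Lambda$ exactly when
$$
f(x,\cdot)\in\Pp_{Q_r}\quad\text{and}\quad f(x+\gamma_j,\cdot)=\widetilde U_jf(x,\cdot)\qquad\text{for all $x$ and $j$}.\leqno(14)
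$$
In particular $F\in\Pp_\Lambda$.

We now bound $K_p(\Lambda)$ for $p<q$. Since $\lambda_i\le2\sqrt{\log d}\,\beta_i^{q_i/2}$, there is $i=i_p$ with
$$
d^{-1}(\beta_i/2)^{p/2}\ge2\lambda_i .
$$
Suppose $I\ge i$. Choose $\rho\in(1,\alpha)$ with $m_i(1/\rho-1/\alpha)\le1$. Neither $i$ nor $\rho$ depends on $I$ or $k$. For $j$ of type $i$ and $a\in\C^{H_j}$ we have $\|a\|_\alpha\le\|a\|_\rho\le2\|a\|_\alpha$, so (9) gives
$$
\sum_{l=1}^{d-1}\|U_j^la\|_\rho^\rho\ge(\beta_i/2)^\rho\|a\|_\rho^\rho .
$$
Let $g$ be a polynomial on $\T^r$, and apply this to $a(h)=\chi(h)g(y+\iota h)$, $h\in H_j$. By (8), $U_j^la(h)=\chi(h)\widetilde U_j^lg(y+\iota h)$. Averaging over a coset of $Z$, we obtain
$$
\sum_{l=1}^{d-1}\Mm|\widetilde U_j^lg|^\rho\ge(\beta_i/2)^\rho\,\Mm|g|^\rho .
$$

Now let $f\in\Pp_\Lambda$ and $\sigma(x)=\|f(x,\cdot)\|_{(\rho)}$. Take $\rho$-th roots in the last inequality, integrate, and use (14):
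$$
\sum_{l=1}^{d-1}\sigma(x+l\gamma_j)\ge\frac{\beta_i}2\,\sigma(x).
$$
Thus $v=\sigma^{p/2}$ satisfies $T_iv\ge2\lambda_iv$ everywhere, and (12) gives $\lambda_i\int v^2\le(\int v)^2$. By (6) and $V1$, $\sigma(x)\le C\|f(x,\cdot)\|_{p/2}$. Hence
$$
\|f\|_p\le\|\sigma\|_p\le\lambda_i^{-1/p}\|\sigma\|_{p/2}\le C_p\|f\|_{p/2}.
$$

\variant{3}{Fix $q\in(0,1]$ and a prime $d\ge11$. For every $I$ there are infinitely many $k$, and for each of them a finite set $\Lambda$ of characters of some group $\Z_d^k\times\T^r$, with two properties.\\
$(a)$ If $p<q$ and $I\ge i_p$, then $K_p(\Lambda)\le C_p$. Here $i_p$ and $C_p$ depend neither on $I$ nor on $k$.\\
$(b)$ There are $F\ne0$ in $\Pp_\Lambda$ and $S\subset\Z_d^k$, $|S|\le e^k$, such that $S\times\T^r$ carries a fraction $1-o(1)$ of $\int|F|^q$ as $k\to\infty$ with $I$ fixed.}

\subsection*{Removal of the torsion, variant $V4$}

The dual of $\Z_d^k$ does not embed in $\Z$. We therefore view $G$ as the subgroup $(\frac1d\Z/\Z)^k$ of $\T^k$ and extend our functions to $\T^k$. This will enlarge the set where $F$ lives by a factor $C^k$. The constant $C$ will not depend on $d$, so that a large $d$ absorbs the loss.

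Put $m=\lceil2/q\rceil$. In this section $A$, $c_1$, $C_1$ and $C_2$ depend only on $q$. Given a prime $P>d$, a vector $u\in\Z^k$ and an automorphism $R$ of $G$, let $\Lambda'$ be the set of $(b,\xi)\in\Z^k\times\Z^r$ such that
$$
\max|b_j|\le md,\qquad b\cdot u\equiv0\pmod P,\qquad\big(z\mapsto e(b\cdot Rz),\ \xi\big)\in\Lambda .
$$

\noindent\textit{The bound $(a)$ survives.} Let $q/2\le p<q$ and $f\in\Pp_{\Lambda'}$. Put
$$
v(x)=\Big(\int_{G\times\T^r}|f(x+z,y)|^p\,dz\,dy\Big)^{1/2}.
$$
For each $x$ the function $f(x+Rz,y)$ belongs to $\Pp_\Lambda$. Hence
$$
\int v\le K_p(\Lambda)^{p/2}\int|f|^{p/2}.\leqno(15)
$$
The function $v$ is invariant under $G$ and under $u/P$. Its frequencies are thus of the form $dn$ with $n\cdot u\equiv0\pmod P$.

Let $x'$ be $x$ with $2^{-l}/d$ added to the $j$-th coordinate, where $l\ge0$. The triangle inequality in $L^2$, and then (4) with $L=4md$, give
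$$
4\sum_n\sin^2(\pi n_j2^{-l})|\hat v(dn)|^2\le\iint|f(x',y)-f(x,y)|^p\le C\,2^{-lq/2}\int v^2 ,
$$
with $C$ depending only on $q$. Multiply by $2^{lq/4}$ and sum over $l$ and $j$. If $n_j\ne0$, some $l$ has $\frac14<|n_j|2^{-l}\le\frac12$. We get
$$
\sum_n\Big(\sum_j|n_j|^{q/4}\Big)|\hat v(dn)|^2\le Ak\int v^2 .
$$
The set $\{n:\sum|n_j|^{q/4}\le2Ak\}$ has at most $C_1^k$ points, where $C_1=e^{2A}\sum_{\nu\in\Z}\exp(-|\nu|^{q/4})$. Fix a prime $P\in(C_1^k,2C_1^k]$, and a vector $u$ satisfying (3) for this set. Then $\int v^2-(\int v)^2\le\frac12\int v^2$. With (15) this gives, whatever $R$ is,
$$
K_p(\Lambda')\le2^{1/p}K_p(\Lambda).
$$

\noindent\textit{The concentration $(b)$ survives.} Let $D(t)=\sin(\pi dt)/(d\sin\pi t)$ and
$$
W(x)=\sum_{l\bmod P}\ \prod_{j=1}^kD(x_j+lu_j/P)^{2m}.
$$
The frequencies $b$ of $W$ satisfy the first two conditions in the definition of $\Lambda'$. We have $|D|^{mq}\le D^2$ and $\sum_{\nu\bmod d}D(t+\nu/d)^2=1$. Also $D\ge2/\pi$ on $[-\frac1{2d},\frac1{2d}]$. Therefore
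$$
\sum_{z\in G}W(x+z)^{q/2}\le P,\qquad\int W^{q/2}\le Pd^{-k},\qquad\int W^q\ge(c_1/d)^k .
$$
Let $B=\{W^{q/2}\ge(c_1/2)^k/P\}$. It follows that
$$
\int_{\T^k\setminus B}W^q\le2^{-k}\int W^q,\qquad|B\cap(x+G)|\le P^2(2/c_1)^k\le C_2^k\quad\text{for all }x.\leqno(16)
$$
We now fix the prime $d$, larger than $10$ and than $3C_2$.

With $F$ and $S$ as in $V3$, define
$$
F'(x,y)=\sum_{z\in G}W(x-Rz)F(z,y),\qquad
F''(x,y)=\sum_{z\in S}(W1_B)(x-Rz)F(z,y).
$$
Then $F'\in\Pp_{\Lambda'}$, and $F''$ is carried by $(B+RS)\times\T^r$, whose measure is at most $(eC_2/d)^k=o(1)$. Put
$$
X=\int W^q\cdot\sum_{z\in G}\int|F(z,y)|^q\,dy .
$$
By subadditivity, $(b)$ and (16), $\int|F'-F''|^q=o(X)$ uniformly in $R$.

Take $R$ uniformly at random, and fix $x\in B$ and $z\in S$. For $z'\ne z$, the point $R(z-z')$ is uniform on $G\setminus\{0\}$. By (16), with probability $1-o(1)$ no $z'\in S\setminus\{z\}$ has $x+R(z-z')\in B$. In that case the sum defining $F''(x+Rz,y)$ reduces to the single term $W(x)F(z,y)$. Integrating over $x$ and $y$ and summing over $z$, we find $\E\int|F''|^q\ge(1-o(1))X$.

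For a suitable $R$, a set of measure $o(1)$ thus carries a fraction $1-o(1)$ of $\int|F'|^q$. By (2), $K_q(\Lambda')\to\infty$ as $k\to\infty$. We choose one large $k$ for each $I$. For a given $p$, the finitely many sets with $I<i_p$ are finite and have finite constants, and exponents below $q/2$ follow by H\"older's inequality.

\variant{4}{For every $q\in(0,1]$ there are finite sets $\Lambda_I\subset\Z^{r_I}$, $I=1,2,\dots$, such that $\sup_IK_p(\Lambda_I)<\infty$ for every $p<q$, and $K_q(\Lambda_I)\to\infty$.}

\subsection*{Independent blocks, variant $V5$ and Theorem 1}

Translate each $\Lambda_I$ so that all coordinates are positive, and give it one more coordinate, equal to $1$. The constants $K_p$ do not change, and every $f\in\Pp_{\Lambda_I}$ now has a symmetric distribution. Place the $\Lambda_I$ on disjoint sets of coordinates of $\bigoplus_{j\ge1}\Z$, and let $\Lambda_\infty$ be their union. An element of $\Pp_{\Lambda_\infty}$ is a finite sum $\sum f_I$ of independent symmetric variables.

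Below the exponent $2$, an equivalence of moments does not pass automatically to independent sums. We shall use invariance under translations. Fix $p<q$, let $c\in(0,1)$ satisfy (1) for all the $\Lambda_I$, and put $c_0=c/8$. For $\tau>0$ write
$$
\Theta(f)=\int\min(1,|f|^2/\tau^2),\qquad\Xi(f)=\int_{|f|>2\tau}|f|^p .
$$
We claim that, for $f\in\Pp_{\Lambda_I}$ and with $C$ independent of $I$ and $\tau$,
$$
0<\Theta(f)\le c_0\quad\Longrightarrow\quad\Xi(f)\le C\tau^p\,\Theta(f).\leqno(17)
$$

Let $n=\lfloor c_0/\Theta(f)\rfloor$, take independent uniform points $z_1,\dots,z_n$, and put $Y_l(x)=f(x+z_l)$ and $g=\sum Y_l$. For fixed $z$ we have $g\in\Pp_{\Lambda_I}$. As functions of $(x,z)$, the $Y_l$ are independent and symmetric. Call a subfamily of the $Y_l$ \emph{quiet} if all its terms, and their sum, have modulus at most $\tau$. By Chebyshev's inequality for the truncated variables, a given subfamily fails to be quiet with probability at most $n\Theta(f)\le c_0$.

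In particular, with probability at least $3/4$ in $z$, the set $\{x:|g|>\tau\}$ has measure at most $4c_0<c$. Then $\|g\|_p\le\tau/c$ by (1).

Let $A_l$ be the event that $|Y_l|>2\tau$ and the other variables form a quiet family. The $A_l$ are disjoint, and $|g|\ge|Y_l|/2$ on $A_l$. The function of $z$
$$
\sum_l\int1_{A_l}|Y_l|^p\,dx
$$
is at most $n\Xi(f)$, and its mean is at least $(1-c_0)n\Xi(f)$. So it is at least $n\Xi(f)/2$ with probability at least $3/4$. For a $z$ with both properties,
$$
\tfrac12n\Xi(f)\le2^p\|g\|_p^p\le(2\tau/c)^p .
$$
This proves (17).

Now let $\sum f_I\ne0$. By continuity we can choose $\tau$ with $\sum\Theta(f_I)=c_0$. Cut each $f_I$ at height $2\tau$. Orthogonality for the bounded parts and (17) for the others give
$$
\int\Big|\sum f_I\Big|^p\le(4c_0\tau^2)^{p/2}+\sum\Xi(f_I)\le C\tau^p .
$$
The variable $\Sigma=\sum\min(1,|f_I|^2/\tau^2)$ has mean $c_0$ and second moment at most $c_0+c_0^2$. By the inequalities of Khintchine and of Paley--Zygmund,
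$$
\int\Big|\sum f_I\Big|^{p/2}\ge c'\tau^{p/2}\int\Sigma^{p/4}\ge c''\tau^{p/2}.
$$

\variant{5}{The set $\Lambda_\infty$ satisfies $K_p(\Lambda_\infty)<\infty$ for all $p<q$, and $K_q(\Lambda_\infty)=\infty$.}

To come down to $\Z$ we substitute $x_j=M_jt$, one variable after another, starting with $M_1=1$. Each variable occurs in $\Lambda_\infty$ with bounded degree. Suppose that $M_1,\dots,M_{j-1}$ have been chosen and substituted. When the variables beyond $x_j$ are fixed, an element of $\Pp_{\Lambda_\infty}$ becomes a polynomial $g(t,x_j)$ in a fixed space of finite dimension. For such $g$,
$$
\int|g(t,Mt)|^p\,dt\longrightarrow\iint|g(t,x)|^p\,dt\,dx\qquad(M\to\infty).
$$
By equicontinuity the convergence is uniform for $g$ in the unit sphere and $p\in[q/4,1]$. Choose a positive integer $M_j$ for which the ratio of the two sides always lies between $\exp(-2^{-j})$ and $\exp(2^{-j})$.

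The whole substitution then changes each integral $\int|f|^p$, $q/4\le p\le1$, by a factor between $1/e$ and $e$. By $V5$, the set of positive integers
$$
E=\Big\{\sum_j\xi_jM_j:\ \xi\in\Lambda_\infty\Big\}
$$
is $\Lambda(p)$ for $q/2\le p<q$, hence for all $p<q$. It is not $\Lambda(q)$, hence not $\Lambda(p)$ for any $p\ge q$. Theorem 1 is proved.

\subsection*{Back to $\Z_N$, proof of Theorem 2}

The signals $z$ with $\hat z|_{\Omega_N}=0$ are the functions $z(t)=f(t/N)$, where $f$ has its spectrum in $E\cap[1,N/4]$. We normalize the norms on $\Z_N$. By (4), $\|z\|_p\asymp\|f\|_p$ for each $p\le1$, uniformly in $N$.

Let $p<p'<q$. Since $E$ is $\Lambda(p')$, we have $\|z\|_{p'}\le C\|z\|_p$, and H\"older's inequality gives
$$
\sum_S|z|^p\le C\Big(\frac{|S|}N\Big)^{1-p/p'}\sum_{\Z_N}|z|^p .
$$
So $(ii)_p$ holds when $s/N$ is less than a positive constant independent of $N$.

Let now $q\le p\le1$, and suppose that $s=s_p(N)\ge\delta N$ for some $\delta>0$ and infinitely many $N$. Take $f\ne0$ in $\Pp_E$, and such an $N$ larger than four times its degree. Let $S$ consist of $s$ points where $|z|$ is largest. Outside $S$ we have $|z|^{p/2}\le\delta^{-1}\|z\|_{p/2}^{p/2}$. By $(ii)_p$,
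$$
\|z\|_p^p\le\frac2N\sum_{\Z_N\setminus S}|z|^p\le2\delta^{-2}\|z\|_{p/2}^p .
$$
Then $E$ would be a $\Lambda(p)$ set, contrary to Theorem 1. Hence $s_p(N)/N\to0$, and Theorem 2 is proved.

\end{document}
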